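# From Finite to Infinite Horizon in Data-driven Dissipativity Analysis of Linear Parameter-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven test of Verhoek et al. establishes dissipativity of a linear parameter-varying (LPV) system over a finite horizon $T$. We turn it into a guarantee for all time. We consider shifted-affine input-output representations with a known bound on the lag, a shift-invariant set of scheduling signals, and noise-free, persistently exciting data. With no stability assumption, passing the test implies infinite-horizon dissipativity once the supply rate is relaxed by an explicit margin, computed from the same data. Three times this margin also yields a quadratic storage function with finite memory. The margin is $O(1/T^2)$ for uniformly stabilizable systems, and in the worst case no test using the same information can reduce it by a constant factor. For unconstrained or rate-bounded scheduling, we also prove the conjectured $1/T^2$ convergence of the finite-horizon $\ell_2$-gain whenever the infinite-horizon gain is finite.

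## I. Introduction

Direct data-driven analysis seeks to establish properties of a system from its measured trajectories. For *linear time-invariant* (LTI) systems, the Fundamental Lemma [2] describes all trajectories of a given length by one sufficiently rich experiment. It leads to tests for dissipativity over a finite horizon [3]–[5]. Infinite-horizon tests, based on quadratic storage functions, are also available for LTI systems [6]–[8].

In *linear parameter-varying* (LPV) systems, the coefficients depend on a measured scheduling signal, and dissipativity must hold for every admissible scheduling trajectory. Verhoek, Berberich, Haesaert, Allgöwer and Tóth [1, Thm. 1] characterize finite-horizon dissipativity of such systems from input-scheduling-output data. Their theorem gives no conclusion beyond the tested horizon $T$, whereas small-gain and passivity arguments need the inequality for all time.

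For stable LTI systems, the gap between the finite- and infinite-horizon $\ell_2$-gains is $O(1/T^2)$ [9], [10]. This extends to other supply rates under assumptions on a transformed LTI system [5]. These results use Toeplitz structure, which a varying scheduling signal destroys. Comparable bounds for LPV systems are conjectured in [1, Rem. 1], and storage functions are left open in [1, Sec. VII]. The closest model-based results concern stable switched systems. There, finite-horizon gains converge to the true gain, as do upper bounds from path-dependent quadratic storage functions [11], [12, Props. 3.2 and 3.3]. These statements give no convergence rate.

This paper makes the following contributions.

- **C1:** We show that the test of [1], with a known bound on the lag, implies infinite-horizon dissipativity and provides a storage function, up to explicit data-based margins. The margins are $O(1/T^2)$ for every quadratic supply rate if the system is uniformly stabilizable (Theorem 1).
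- **C2:** For unconstrained or rate-bounded scheduling, we prove the conjectured rate $1/T^2$ assuming only that the $\ell_2$-gain is finite. If a reachability condition is assumed instead, the gap is $O(1/T)$ (Theorem 2).
- **C3:** We show that both rates are attained. The margin in C1 is worst-case optimal, including its constant factor, among tests that use the data and the admissible scheduling windows of the tested length (Section VI).

Our proof averages over translates of a smooth window. This idea goes back to IMS localization for Schrödinger operators [13]. It is used in [14], [15] to enclose spectra of band operators with error $O(1/T)$, and our first-order window estimates follow [14]. Dissipativity concerns a quadratic form *restricted to the kernel* of a band operator, and a windowed trajectory leaves that kernel. The new step is to project each windowed piece back and to prove that the corrections, although of order $1/T$, add up to a signal of order $1/T^2$.

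Section II states the problem and Section III introduces the data-driven representations. Section IV contains C1 and C2. Section V explains how to evaluate the margin, Section VI gives the examples behind C3, and Section VII concludes.

### A. Notation

We write $\mathbb N=\{1,2,\dots\}$ and use $[k,l]$ for integer intervals. A finite sequence is identified with its stacked vector. Norms are Euclidean or induced Euclidean. For a sequence $w$, we set $\langle w,\Pi w\rangle=\sum_kw_k^\top\Pi w_k$. The Moore–Penrose inverse of $K$ is $K^\dagger$, and $\sigma^+(K)=1/\|K^\dagger\|$ is its smallest nonzero singular value. The Hankel matrix $\mathcal H_L(z)$ has columns $z_{[j,j+L-1]}$. The forward shift is $q$.

## II. Problem setting

As in [1], the system has the shifted-affine representation
$$
y_k+\sum_{i=1}^{n_{\rm r}}a_i(p_{k-i})y_{k-i}=\sum_{i=0}^{n_{\rm r}}b_i(p_{k-i})u_{k-i}. \tag{1}
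$$
Here $u_k\in\mathbb R^{n_{\rm u}}$, $y_k\in\mathbb R^{n_{\rm y}}$, $n_{\rm r}\ge1$, the functions $a_i,b_i$ are affine, and $p_k$ lies in a compact convex set $\mathbb P\subset\mathbb R^{n_{\rm p}}$. Put $w_k=\mathrm{col}(u_k,y_k)$. The admissible scheduling signals form a nonempty set $\mathscr P\subseteq\mathbb P^{\mathbb N}$, and $\mathscr P_h$ is the set of their restrictions to $[1,h]$. The following is assumed throughout.

**Assumption 1 (Shift invariance).** $q\mathscr P=\mathscr P$. That is, admissible signals remain admissible when shifted, and they can be extended to the left.

The behavior $\mathfrak B$ consists of the pairs $(w,p)$ with $p\in\mathscr P$ that satisfy (1) on $\mathbb N$ for some initial values $w_k$ and $p_k\in\mathbb P$, $k\le0$. We write $\mathcal Z_h(p)$ for the space of solutions on $[1,h]$ that start from rest, i.e., with $w_k=0$ for $k\le0$. It has dimension $n_{\rm u}h$. By Assumption 1, an element of $\mathcal Z_h(p)$ preceded by any number of zeros is the beginning of a trajectory in $\mathfrak B$. We call this *padding*.

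**Definition 1 (Dissipativity [1], [3]).** Let $\Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}$ be symmetric. The system is *$T$-dissipative* w.r.t. $\Pi$ if $\langle w,\Pi w\rangle\ge0$ for all $h\le T$, $p\in\mathscr P_h$ and $w\in\mathcal Z_h(p)$. It is *dissipative* if this holds for every $T$.

Let $\mu_T$ be the largest $\mu$ for which the system is $T$-dissipative w.r.t. $\Pi-\mu I$. Then $|\mu_T|\le\|\Pi\|$, and $\mu_T$ decreases to a limit $\mu_\infty$. Dissipativity means $\mu_\infty\ge0$. Similarly, the finite-horizon gain $\gamma_T$ is the least $\gamma\ge0$ that gives $T$-dissipativity w.r.t. $\mathrm{diag}(\gamma^2I,-I)$. It increases to the $\ell_2$-gain $\gamma_\infty\le\infty$.

We use the following input-output form of Willems' notion [16].

**Definition 2 (Storage function).** A *storage function with memory $M$* for $\Pi$ is a function $V$ such that $V_k=V(w_{[k-M+1,k]},p_{[k-M+1,k]})$ satisfies
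$$
V_k\ge0,\qquad V_{k+1}-V_k\le w_{k+1}^\top\Pi w_{k+1}
$$
for all $(w,p)\in\mathfrak B$ and $k\ge M$. It is *quadratic* if it is a quadratic form in $w$ for each fixed $p$.

Some proofs use the standard realization
$$
y_k=x_k^1+b_0(p_k)u_k,\qquad x_{k+1}^i=x_k^{i+1}+b_i(p_k)u_k-a_i(p_k)y_k, \tag{2}
$$
where $1\le i\le n_{\rm r}$ and $x^{n_{\rm r}+1}=0$. It has the form $x_{k+1}=A(p_k)x_k+B(p_k)u_k$ with polynomial $A,B$, and $x_1=0$ produces $\mathcal Z_h(p)$. The state is a linear function of the preceding $n_{\rm r}$ samples of $w$, with bounded coefficients. Hence there is a constant $c_0$ such that
$$
\|x_{[1,h]}\|^2\le c_0\|w\|^2\quad\text{for all }h,\ p\in\mathscr P_h,\ w\in\mathcal Z_h(p). \tag{3}
$$

**Definition 3 (Uniform stabilizability).** Add a disturbance $f_k$ to the right-hand side of (1). The system is *uniformly stabilizable* if there is a constant $c_{\rm s}$ such that, for all $h$, $p\in\mathscr P_h$ and $f_{[1,h]}$, some input gives a solution from rest with $\|w\|\le c_{\rm s}\|f\|$.

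This holds if (2) is exponentially stable uniformly over $\mathscr P$, or becomes so under a bounded, possibly scheduling-dependent, linear state feedback. In particular, it holds for stabilizable LTI realizations.

*Problem statement.* We are given noise-free data $\mathcal D_N=\{w_k^{\rm d},p_k^{\rm d}\}_{k=1}^N$ from a trajectory in $\mathfrak B$, an integer $\tau\ge n_{\rm r}$, the set $\mathbb P$, and the admissible windows $\mathscr P_L$ for some $L>\tau$. For which supply rates does this information guarantee dissipativity for all time?

## III. Data-driven LPV representations

Call $z_k=\mathrm{col}(1,p_k)\otimes w_k$ the *lift* of $(w,p)$, and let $z^{\rm d}$ be the lift of the data.

**Definition 4 (Persistency of excitation).** The data are *persistently exciting* (PE) of order $L$ if $z_{[1,L]}\in\operatorname{im}\mathcal H_L(z^{\rm d})$ for every $(w,p)\in\mathfrak B$.

This is the property called PE of order $(L,n_{\rm x})$ in [1], and rank tests for it are given in [1, Prop. 1] and [17]. We use only the definition. It implies PE of every lower order.

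The test of [1, Thm. 1] reads
$$
g^\top\Pi_Hg\ge0\quad\text{for all }\bar p\in\mathscr P_L\text{ and all }g\text{ with }F(\bar p)g=0. \tag{4}
$$
Here $\Pi_H=\mathcal H_L(w^{\rm d})^\top(I_L\otimes\Pi)\mathcal H_L(w^{\rm d})$. With $\bar w=\mathcal H_L(w^{\rm d})g$, the linear constraint $F(\bar p)g=0$ says that $\bar w_1=\dots=\bar w_\tau=0$ and that $\mathcal H_L(z^{\rm d})g$ is the lift of $(\bar w,\bar p)$.

Our margin is obtained from the left kernel of a Hankel matrix, a standard source of kernel representations [2], [17]. Let the rows of $\Theta=[\Theta_\tau\ \cdots\ \Theta_0]$ be an orthonormal basis of the left kernel of $\mathcal H_{\tau+1}(z^{\rm d})$, and put
$$
\theta_i(\mathsf p)=\Theta_i\big(\mathrm{col}(1,\mathsf p)\otimes I\big),\qquad \mathsf p\in\mathbb P .
$$
Let $\mathcal K_h(p)$ be the $h\times h$ block matrix whose $(k,l)$ block is $\theta_{k-l}(p_l)$ for $0\le k-l\le\tau$ and zero otherwise. Its rows may be linearly dependent. Define
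$$
\beta_\nu=\sum_{i=1}^{\tau}i^\nu\max_{\mathsf p\in\mathbb P}\|\theta_i(\mathsf p)\|\quad(\nu=1,2),\qquad
\sigma_T=\inf_{h\le T,\ p\in\mathscr P_h}\sigma^+(\mathcal K_h(p)). \tag{5}
$$
These numbers do not depend on the choice of the orthonormal basis. They are also the same for all data sets that are PE of order $\tau+1$, since the image of the Hankel matrix is then the span of all lifted windows.

**Proposition 1 (Data-driven kernel representation).** *Let $\tau\ge n_{\rm r}$ and let $\mathcal D_N$ be PE of order $\tau+1$. Then:*

*(a) If $(w,p)\in\mathfrak B$, then $(\mathcal K_h(p)w_{[1,h]})_k=0$ for $\tau<k\le h$.*

*(b) $\ker\mathcal K_h(p)=\mathcal Z_h(p)$ for all $h$ and $p\in\mathscr P_h$.*

*(c) $\sigma_T>0$ for every $T$. If the system is uniformly stabilizable, then $\inf_T\sigma_T>0$.*

*Proof.* Since $q\mathfrak B\subseteq\mathfrak B$, every lifted window $z_{[k-\tau,k]}$ with $k>\tau$ lies in $\operatorname{im}\mathcal H_{\tau+1}(z^{\rm d})$. This gives (a). Padding with $\tau$ zeros then gives $\mathcal Z_h(p)\subseteq\ker\mathcal K_h(p)$.

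Write (1) as $\Theta^0z_{[k-\tau,k]}=0$ with a constant matrix $\Theta^0$, and build $\mathcal K_h^0(p)$ from $\Theta^0$ as above. Its kernel is $\mathcal Z_h(p)$. The data satisfy (1), so $\Theta^0=W\Theta$ for some $W$. Thus $\mathcal K_h^0(p)=(I_h\otimes W)\mathcal K_h(p)$, which proves the reverse inclusion in (b).

As the two kernels agree, we also obtain
$$
\sigma^+(\mathcal K_h(p))\ge\sigma^+(\mathcal K_h^0(p))/\|W\|.
$$
The output columns of $\mathcal K_h^0(p)$ form a unit lower triangular matrix. Hence $\mathcal K_h^0(p)$ has full row rank on the compact set $\mathbb P^h$, and $\sigma_T>0$. Finally, Definition 3 says that $\|\mathcal K_h^0(p)^\dagger\|\le c_{\rm s}$ for all $h$ and $p\in\mathscr P_h$. ∎

## IV. Data-driven infinite-horizon dissipativity

Section IV-A proves a localization result for block triangular matrices. Section IV-B applies it to the data, and Section IV-C treats rate-bounded scheduling.

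### A. Localization of trajectories

Fix $h,T\in\mathbb N$. Let $K$ be an $h\times h$ block lower triangular matrix with $\|K_{k,k-i}\|\le\rho_i$ for $i\ge1$. In this subsection, $\beta_\nu=\sum_{i\ge1}i^\nu\rho_i$. Consider the windows
$$
\mathbb I_j=[j,j+T-1]\cap[1,h],\qquad 2-T\le j\le h.
$$
Let $K_j$ be the principal block submatrix of $K$ on $\mathbb I_j$, and let $\hat K=\mathrm{diag}_j(K_j)$.

Put $\vartheta=\pi/(T+1)$ and
$$
\chi_j(k)=\sqrt{\tfrac{2}{T+1}}\,\sin\big((k-j+1)\vartheta\big)\quad\text{for }j\le k\le j+T-1,
$$
with $\chi_j(k)=0$ otherwise. The map $J$ cuts a signal on $[1,h]$ into tapered pieces:
$$
(Jw)_j=(\chi_j(k)w_k)_{k\in\mathbb I_j}.
$$
We use the same symbol for signals of any dimension. Since $\sum_j\chi_j(k)^2=1$, we have $J^\top J=I$, and $\Lambda=JJ^\top$ is an orthogonal projection.

**Lemma 1 (Window estimates).** *The matrices*
$$
C_1=\hat KJ-JK,\qquad C_2=J^\top\hat KJ-K,\qquad \Gamma=\hat K\Lambda-\Lambda\hat K
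$$
*satisfy $\|C_1\|\le\beta_1\vartheta$, $\|C_2\|\le\beta_2\vartheta^2/2$ and $\|\Gamma\|\le\beta_1\vartheta$.*

*Proof.* See the Appendix. ∎

The next lemma is the main tool. It needs no bound on $K^\dagger$, only on the pseudo-inverses of the short sections $K_j$.

**Lemma 2 (Localization on a kernel).** *Suppose that, for every $j$, $\|K_j^\dagger\|\le1/\sigma$ and $\langle v,\Pi v\rangle\ge0$ for all $v\in\ker K_j$. Then every $w\in\ker K$ satisfies*
$$
\langle w,\Pi w\rangle\ge-\delta\,\|\Pi\|\,\|w\|^2,\qquad
\delta=\vartheta^2\Big(\frac{4\beta_1^2}{\sigma^2}+\frac{\beta_2}{\sigma}\Big).
$$

*Proof.* Let $E$ be the orthogonal projection onto $\ker\hat K$, let $E^\perp=I-E=\hat K^\dagger\hat K$, and put $\kappa=\beta_1\vartheta/\sigma$. For an arbitrary signal $w$ on $[1,h]$, define
$$
v=EJw,\qquad e=E^\perp Jw,\qquad d=J^\top e. \tag{6}
$$
Thus $v_j\in\ker K_j$ is the corrected $j$th piece, $e_j$ is its correction, and $d$ is the tapered sum of all corrections. Expanding $v=Jw-e$ gives
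$$
\langle w,\Pi w\rangle=\sum_j\langle v_j,\Pi v_j\rangle+2\sum_kw_k^\top\Pi d_k-\sum_j\langle e_j,\Pi e_j\rangle. \tag{7}
$$
By the definition of $C_1$,
$$
e=\hat K^\dagger(C_1w+JKw). \tag{8}
$$

We next find a formula for $d$. Since $\hat KE=0$, we have $E^\perp\Lambda E=\hat K^\dagger\Gamma E$. This matrix and its transpose $E\Lambda E^\perp$ therefore have norm at most $\kappa$. Put
$$
X=E\Lambda E^\perp+\hat K^\dagger\Gamma .
$$
The two summands have orthogonal ranges, so $\|X\|\le\sqrt2\,\kappa$. Using $e=E^\perp e$ and $\hat Ke=\hat KJw$, we get
$$
\Lambda e=E\Lambda e+\hat K^\dagger\hat K\Lambda e=Xe+\hat K^\dagger\Lambda\hat KJw=Xe+\hat K^\dagger J(C_2w+Kw).
$$
Since $J^\top\Lambda=J^\top$, it follows that
$$
d=J^\top Xe+J^\top\hat K^\dagger J(C_2w+Kw). \tag{9}
$$

Dropping the terms that contain $Kw$ in (8) and (9) leaves $D_1w$ and $D_2w$, respectively, where
$$
D_1=\hat K^\dagger C_1,\qquad D_2=J^\top(XD_1+\hat K^\dagger JC_2).
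$$
Lemma 1 gives $\|D_1\|\le\kappa$ and $\|D_2\|\le\sqrt2\,\kappa^2+\beta_2\vartheta^2/(2\sigma)$. As $1+2\sqrt2<4$,
$$
\|D_1\|^2+2\|D_2\|\le\delta. \tag{10}
$$
If $Kw=0$, then $e=D_1w$ and $d=D_2w$. The first sum in (7) is nonnegative, and (10) bounds the other two. ∎

### B. Data-driven dissipativity for all time

With the data-based quantities (5), define
$$
\boxed{\ \delta_T=\frac{\pi^2}{(T+1)^2}\left(\frac{4\beta_1^2}{\sigma_T^2}+\frac{\beta_2}{\sigma_T}\right).\ } \tag{11}
$$

**Theorem 1 (Infinite-horizon dissipativity of LPV systems).** *Let $n_{\rm r}\le\tau<L$ and $T=L-\tau$, and let $\mathcal D_N$ be PE of order $L$. Let $\Pi$ be any symmetric matrix and put $\varepsilon=\delta_T\|\Pi\|$.*

*(i) Condition (4) holds if and only if the system is $T$-dissipative w.r.t. $\Pi$.*

*(ii) If (4) holds, the system is dissipative w.r.t. $\Pi+\varepsilon I$.*

*(iii) If (4) holds, there is a quadratic storage function with memory $6T+3\tau$ for $\Pi+3\varepsilon I$, given explicitly in terms of the data.*

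*(iv) If the system is uniformly stabilizable, then $\delta_T\le C/T^2$, where $C$ depends only on the system and $\tau$.*

*Items (i)–(iv) remain true for every $T\in\mathbb N$ under PE of order $\tau+1$ only, if (4) is replaced by*
$$
\langle w,\Pi w\rangle\ge0\quad\text{for all }p\in\mathscr P_T\text{ and }w\in\ker\mathcal K_T(p). \tag{12}
$$

*Proof.* **(i)** Suppose $F(\bar p)g=0$. The lift of $(\bar w,\bar p)$ is a linear combination of lifted data windows, so it satisfies (1) at the times $\tau+1,\dots,L$. Its first $\tau$ samples vanish. Hence $\bar w_{[\tau+1,L]}\in\mathcal Z_T(\bar p_{[\tau+1,L]})$, and $T$-dissipativity implies (4).

Conversely, pad $w\in\mathcal Z_h(p)$, $h\le T$, to length $L$. By PE, the result is represented by some $g$ and $\bar p$ with $F(\bar p)g=0$. Then (4) gives $\langle w,\Pi w\rangle=g^\top\Pi_Hg\ge0$.

Condition (12) is also equivalent to $T$-dissipativity, by Proposition 1(b) and padding. The rest of the proof uses only $T$-dissipativity and PE of order $\tau+1$.

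**(ii)** Fix any $h$ and $p\in\mathscr P_h$, and take $K=\mathcal K_h(p)$. Each $K_j$ is the matrix $\mathcal K_{|\mathbb I_j|}$ for the admissible window $p_{\mathbb I_j}$. Thus $\|K_j^\dagger\|\le1/\sigma_T$. By Proposition 1(b), the supply is nonnegative on $\ker K_j$, and $\ker K=\mathcal Z_h(p)$. Lemma 2 gives the claim.

**(iii)** We split the accumulated supply into local terms, show that they are nonnegative, and store the terms that are still changing.

*Step 1: splitting.* Fix $(w,p)\in\mathfrak B$ and $h$. Form $v,e,d$ as in (6) from $K=\mathcal K_h(p)$ and $w_{[1,h]}$, which need not lie in $\ker K$. For $j\in\mathbb Z$, put
$$
s_j^h=\langle v_j,\Pi v_j\rangle+2w_j^\top\Pi d_j-\langle e_j,\Pi e_j\rangle,
$$
where a term is zero if its index is out of range. Let $m=2T+\tau$, $\mathbb T_t=[t+1,t+m]$ and $\mathbb T_t^+=[t-m+1,t+2m]$. Define
$$
\Phi_t^h=\frac1m\Big(\sum_{j\in\mathbb T_t}s_j^h+\varepsilon\sum_{k\in\mathbb T_t^+\cap[1,h]}\|w_k\|^2\Big).
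$$
Each integer lies in $m$ of the sets $\mathbb T_t$ and in $3m$ of the sets $\mathbb T_t^+$. By (7),
$$
\sum_{t\in\mathbb Z}\Phi_t^h=\sum_{k=1}^hw_k^\top(\Pi+3\varepsilon I)w_k. \tag{13}
$$

*Step 2: $\Phi_t^h\ge0$ for $t\ge m$.* The matrices $\hat K$, $\hat K^\dagger$ and $E$ act within single windows. The projection $\Lambda$ couples only overlapping windows, and $C_1,C_2$ reach back at most $\tau$ samples. So the formulas (8) and (9) for $e_j$ and $d_j$ involve

- $Kw$ only at times in $[j-2T+2,\ j+2T-2]$;
- $w$ only at times in $[j-2T+2-\tau,\ j+2T-2]$.

Let $t\ge m$ and $j\in\mathbb T_t$. The first interval starts after time $\tau$, so $Kw$ vanishes there by Proposition 1(a). The second interval lies in $\mathbb T_t^+$. Therefore $e_j=(D_1\tilde w)_j$ and $d_j=(D_2\tilde w)_j$, where $\tilde w$ equals $w$ on $\mathbb T_t^+\cap[1,h]$ and is zero elsewhere. Since $\langle v_j,\Pi v_j\rangle\ge0$, (10) yields
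$$
\sum_{j\in\mathbb T_t}s_j^h\ge-\|\Pi\|\big(2\|D_2\|+\|D_1\|^2\big)\|\tilde w\|^2\ge-\varepsilon\|\tilde w\|^2.
$$

*Step 3: the storage function.* By (6), $s_j^h$ is determined by the samples of $(w,p)$ in $[j-T+1,j+T-1]\cap[1,h]$. Hence $\Phi_t^h$ is determined by the samples in $\mathbb T_t^+\cap[1,h]$, and it is quadratic in $w$. It vanishes for $t\ge h+m$, and it does not change with $h$ once $h\ge t+2m$. For $t\ge m$, its formula depends on $t$ and $h$ only through $h-t$. For $h\ge3m$, define
$$
V_h=\sum_{t>h-2m}\Phi_t^h .
$$
This is a fixed function of the last $3m=6T+3\tau$ samples, and it is nonnegative by Step 2. Subtract (13) at $h$ from (13) at $h+1$. The terms with $t\le h-2m$ cancel, leaving
$$
V_{h+1}-V_h=w_{h+1}^\top(\Pi+3\varepsilon I)w_{h+1}-\Phi_{h+1-2m}^{h+1}.
$$
Step 2 gives $\Phi_{h+1-2m}^{h+1}\ge0$, which proves (iii).

**(iv)** This follows from (11) and Proposition 1(c). ∎

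Item (i) is [1, Thm. 1], with the same horizon in both directions. Items (ii)–(iv) are the improvement: the same test, on the same data, now controls trajectories of any length. In particular, it gives two-sided bounds.

**Corollary 1 (Data-driven enclosures).** *Let $\tau\ge n_{\rm r}$ and let $\mathcal D_N$ be PE of order $\tau+1$. For every $T$,*
$$
\mu_T-\delta_T\|\Pi-\mu_TI\|\le\mu_\infty\le\mu_T. \tag{14}
$$
*If $\eta_T=\delta_T\max\{1,\gamma_T^2\}<1$, then*
$$
\gamma_T^2\le\gamma_\infty^2\le\frac{\gamma_T^2+\eta_T}{1-\eta_T}. \tag{15}
$$
*For a uniformly stabilizable system, $\mu_T-\mu_\infty=O(1/T^2)$. If also $\gamma_\infty<\infty$, then $\gamma_\infty-\gamma_T=O(1/T^2)$.*

*Proof.* Apply Theorem 1(ii) to $\Pi-\mu_TI$ and to $\mathrm{diag}(\gamma_T^2I,-I)$. The rates follow from Theorem 1(iv). For the last one, divide $\gamma_\infty^2-\gamma_T^2$ by $\gamma_\infty+\gamma_T$; the case $\gamma_\infty=0$ is trivial. ∎

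Thus a uniformly stabilizable system has $\mu_\infty>0$ if and only if the lower bound in (14) is positive for some $T$. It has finite gain if and only if $\eta_T<1$ for some $T$. The enclosures themselves are valid whether or not the system is stabilizable.

**Remark 1 (Dynamic supply rates).** Suppose the supply is a quadratic form in $(w,\zeta)$, where $\zeta=\Psi w$ and $\Psi$ is a causal, exponentially stable LTI filter started from rest. Apply Lemma 2 to the map $(w,\zeta)\mapsto(\mathcal K_h(p)w,\ \zeta-\Psi w)$, whose blocks decay exponentially. On a window, let $\hat w$ be the projection of $w$ onto $\ker K_j$. Comparing $(w,\zeta)$ with $(\hat w,\Psi\hat w)$ shows that one may take $1/\sigma=1+(1+\|\Psi\|_{\mathcal H_\infty})/\sigma_T$. Items (ii) and (iv) therefore extend, with modified constants, to such hard integral quadratic constraints.

### C. Unconstrained and rate-bounded scheduling

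For the following scheduling sets, which include those in the examples of [1], convergence rates can be proved without assuming stabilizability.

**Assumption 2 (Rate bounds).** $\mathscr P=\{p\in\mathbb P^{\mathbb N}\mid p_{k+1}-p_k\in\mathbb D\text{ for all }k\}$, where $\mathbb D$ is a neighborhood of the origin. The choice $\mathbb D=\mathbb R^{n_{\rm p}}$ is allowed.

A *word* is a finite sequence in $\mathbb P$, not necessarily admissible. Let $\mathcal X$ be the span of all states of (2) that are reachable from zero along some word. It contains the image of every $B(\mathsf p)$ and is invariant under every $A(\mathsf p)$.

**Theorem 2 (Convergence rates).** *Let Assumption 2 hold and let $\Pi$ be any symmetric matrix.*

*(i) If $\gamma_\infty<\infty$, then $\gamma_\infty-\gamma_T=O(1/T^2)$ and $\mu_T-\mu_\infty=O(1/T^2)$.*

*(ii) If there is one word at whose end every state in $\mathcal X$ can be reached from zero, then $\mu_T-\mu_\infty=O(1/T)$.*

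*Proof.* Cover $\mathbb P$ by finitely many nonempty, relatively open sets $U$ with $U-U\subseteq\mathbb D$. A word in $U$ followed by an admissible signal that starts in $U$ is admissible. Since $\mathbb P$ is convex, each $U$ has nonempty interior in the affine hull of $\mathbb P$. Hence a polynomial that vanishes on $U^n$ vanishes on $\mathbb P^n$.

**(i)** Reachable states depend polynomially on the word. So a vector orthogonal to all states reachable along words in $U$ is orthogonal to $\mathcal X$. For each $U$, we can therefore fix a basis of $\mathcal X$ consisting of such states.

Let $p\in\mathscr P$ with $p_1\in U$, and let $\xi$ be a basis vector for $U$. Reach $\xi$ along its word, and then continue with the scheduling $p$ and zero input. By (3) and $\gamma_\infty<\infty$, the state energy is bounded independently of $p$. Linearity and finiteness of the cover give a constant $c>1$ such that
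$$
\sum_{k\ge1}\|x_k\|^2\le c\,\|x_1\|^2
$$
for every free motion with $x_1\in\mathcal X$ and $p\in\mathscr P$. (The passage from reachable states to their span also appears in the proof of [12, Thm. 2.2].)

We now use Datko's argument [18]. By shift invariance, the tails $\Sigma_k=\sum_{l\ge k}\|x_l\|^2$ satisfy $\Sigma_k\le c\|x_k\|^2$. Hence $\Sigma_{k+1}\le(1-1/c)\Sigma_k$, and free motions in $\mathcal X$ decay exponentially, uniformly in $p$.

Let $\mathcal T_h(p)$ be the matrix of the map $u\mapsto y$ from rest. Its $(k,l)$ block depends only on $p_{[l,k]}$. By the decay just shown, this block has norm at most $c'\lambda^{k-l}$, with fixed $c'$ and $\lambda<1$. Apply Lemma 2 to $Kw=y-\mathcal T_h(p)u$. The sums $\beta_1,\beta_2$ are finite, $\ker K_j$ consists of the trajectories from rest on $\mathbb I_j$, and $K_jK_j^\top\succeq I$. So we may take $\sigma=1$, and $\delta=O(1/T^2)$ uniformly in $h$ and $p$. Both rates follow as in Corollary 1.

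**(ii)** Let the given word have length $n$. Some minor of order $\dim\mathcal X$ of the $n$-step reachability matrix does not vanish identically on $\mathbb P^n$. Hence each $U^n$ contains a word with the same reachability property. Fix one for each $U$. There is then a constant $c_1$ such that any $\xi\in\mathcal X$ is reached along any of these words by a trajectory with $\|w\|^2\le c_1\|\xi\|^2$.

Let $T>n$, $\Pi'=\Pi-\mu_TI$ and $w\in\mathcal Z_h(p)$. Consider the nonempty intervals $[j,j+T-n-1]\cap[1,h]$. If $j\le1$, the $\Pi'$-supply over the interval is nonnegative. If $j\ge2$, precede the segment by a trajectory of length $n$ that reaches $x_j$ along a word in some $U\ni p_j$. The result is admissible, starts from rest and has length at most $T$. So the supply over the interval is at least $-c_1\|\Pi'\|\|x_j\|^2$. Summing over $j$ and using (3) gives
$$
(T-n)\langle w,\Pi'w\rangle\ge-c_0c_1\|\Pi'\|\,\|w\|^2.
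$$
Since $\|\Pi'\|\le2\|\Pi\|$, the claim follows. ∎

Item (i) proves the $\ell_2$-gain conjecture of [1, Rem. 1] under Assumption 2. Corollary 1 proves it for all shift-invariant scheduling sets when the system is uniformly exponentially stable.

## V. Computational approaches for the margin

Any sufficient condition for (4), such as those in [1, Sec. V], can be combined with Theorem 1. The maxima in (5) are maxima of convex functions, so they are attained at vertices if $\mathbb P$ is a polytope. It remains to bound $\sigma_T$ from below, since any positive lower bound may be used in (11).

Let $\mathcal A_h(p)$ consist of the output columns of $\mathcal K_h(p)$. It is affine in $p$.

**Proposition 2 (Lower bounds on $\sigma_T$).** *Let $\tau\ge n_{\rm r}$ and let $\mathcal D_N$ be PE of order $\tau+1$.*

*(a) Suppose $\mathscr P_T$ lies in a polytope with vertices $p^\nu$. If $\sigma>0$ and a matrix $Y$ satisfy*
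$$
\|Y\|\le1,\qquad Y\mathcal A_T(p^\nu)+\mathcal A_T(p^\nu)^\top Y^\top\succeq2\sigma I\quad\text{for all }\nu,
$$
*then $\sigma_T\ge\sigma$.*

*(b) Let $\mathcal G\subseteq\mathscr P_T$ be finite. Suppose each $p\in\mathscr P_T$ has a $p'\in\mathcal G$ with $\max_k\|p_k-p_k'\|\le r$. Then*
$$
\sigma_T\ge\min_{h\le T,\ p'\in\mathcal G}\sigma^+(\mathcal K_h(p'))-r\sqrt{\tau+1}.
$$

*Proof.* (a) By convexity, $\|\mathcal A_T(p)y\|\ge\sigma\|y\|$ on $\mathscr P_T$. The same bound holds for $h<T$: extend $p$ to the left and let $y$ begin with zeros. Given $w=(u,y)$, let $(u,\hat y)\in\mathcal Z_h(p)$. Then
$$
\|\mathcal K_h(p)w\|=\|\mathcal A_h(p)(y-\hat y)\|\ge\sigma\operatorname{dist}(w,\ker\mathcal K_h(p)).
$$

(b) By Proposition 1(b), $\mathcal K_h(p)$ has rank $n_{\rm y}h$ on all of $\mathscr P_h$. So $\sigma^+$ is a singular value of fixed index. Since $\|\Theta\|=1$ and each sample enters at most $\tau+1$ block rows, $\|\mathcal K_h(p)-\mathcal K_h(p')\|\le r\sqrt{\tau+1}$. Weyl's inequality for singular values completes the proof. ∎

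Item (a) is a semidefinite program suited to stable systems. Item (b) applies to every system and becomes exact as $r\to0$. As in [1], the number of vertices or grid points generally grows exponentially with $T$.

## VI. Examples

### A. Example I: Optimality of the margin

Theorem 1 uses only $\mathcal D_N$, $\tau$, $\mathbb P$ and $\mathscr P_L$. We show that, in the worst case, this information does not support a smaller margin.

**Proposition 3 (Worst-case optimality).** *For every $c\in(0,1)$, there are a uniformly exponentially stable system (1) with $n_{\rm r}=n_{\rm u}=n_{\rm y}=n_{\rm p}=1$, a set $\mathscr P$, and a supply rate $\Pi$ for which the system is dissipative, such that the following hold for $\tau=1$ and all large $L$. Put $\varepsilon=c\,\delta_{L-1}\|\Pi\|$.*

*(i) There is a set $\mathscr P'\supseteq\mathscr P$, satisfying Assumption 1 and $\mathscr P_L'=\mathscr P_L$, over which the system is not dissipative w.r.t. $\Pi+\varepsilon I$.*

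*(ii) Over $\mathscr P$ itself, there is no storage function with memory $L-1$ for $\Pi+\varepsilon I$, quadratic or not.*

*Proof.* Let $\alpha>0$ and $\bar\alpha=\alpha+\alpha^2$. Take
$$
y_k=p_{k-1}u_{k-1},\qquad\mathbb P=[0,\bar\alpha],\qquad(Q,S,R)=(2\alpha,1,0).
$$
From rest, the accumulated supply is
$$
2\alpha\sum_{k=1}^hu_k^2+2\sum_{k=1}^{h-1}p_ku_ku_{k+1}. \tag{16}
$$
Let $\mathscr P$ consist of all $p\in\mathbb P^{\mathbb N}$ for which (16) is nonnegative for all $h$ and $u$. The system is dissipative by construction. The set $\mathscr P$ contains $[0,\alpha]^{\mathbb N}$. It satisfies Assumption 1: take $u_1=0$ to shift, and prepend a zero to extend to the left.

In a trajectory window of length two, $u_1,y_1,u_2$ are free and $(p_1,p_2)$ may range over $[0,\alpha]^2$. The only linear relation among the lifted entries is therefore $y_2=p_1u_1$. So $(\mathcal K_h(p)w)_k=\pm(y_k-p_{k-1}u_{k-1})/\sqrt2$, which gives $\sigma_T=1/\sqrt2$ and $\beta_1=\beta_2=\bar\alpha/\sqrt2$. Hence
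$$
\delta_{L-1}\|\Pi\|=\frac{\pi^2}{L^2}(4\bar\alpha^2+\bar\alpha)\big(\alpha+\sqrt{1+\alpha^2}\big). \tag{17}
$$

Let $\alpha_L=\alpha/\cos\frac{\pi}{L+2}$, which lies in $\mathbb P$ for large $L$. The adjacency matrix of a path with $L+1$ vertices has norm $2\cos\frac{\pi}{L+2}$. So the signal with $L$ entries $\alpha_L$ followed by zeros belongs to $\mathscr P$. Consequently,
$$
\mathscr P'=\mathscr P\cup\{(\alpha_L,\alpha_L,\dots)\}
$$
satisfies Assumption 1 and $\mathscr P_L'=\mathscr P_L$.

Along the added signal, take $u_k=(-1)^k$. For $k\ge2$,
$$
w_k^\top(\Pi+\varepsilon I)w_k=2(\alpha-\alpha_L)+\varepsilon(1+\alpha_L^2).
$$
This is a negative constant if $\varepsilon<\varepsilon_L^*=2(\alpha_L-\alpha)/(1+\alpha_L^2)$. By (17),
$$
\lim_{L\to\infty}\frac{\varepsilon_L^*}{\delta_{L-1}\|\Pi\|}
=\frac{\alpha}{(1+\alpha^2)(4\bar\alpha^2+\bar\alpha)(\alpha+\sqrt{1+\alpha^2})}.
$$
The right-hand side tends to $1$ as $\alpha\to0$. Fix $\alpha$ so that it exceeds $c$. This proves (i).

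The conditions on a storage function with memory $L-1$ involve only $L$ consecutive samples. The behaviors over $\mathscr P$ and $\mathscr P'$ have the same windows of length $L$. So a storage function over $\mathscr P$ is also one over $\mathscr P'$. Along the trajectory above it would tend to $-\infty$, contradicting nonnegativity. This proves (ii). ∎

PE data of every order exist in this example. Indeed, by polynomial dependence on $p$, windows with scheduling in $[0,\alpha]$ already span all lifted windows, and such windows can be concatenated with one intermediate sample. The resulting data are also PE data for $\mathscr P'$. Thus a test that sees only $\mathcal D_N$, $\tau$, $\mathbb P$ and $\mathscr P_L$ cannot distinguish the two sets.

By Theorem 1, a dissipative and uniformly stabilizable system has a storage function for $\Pi+\varepsilon I$ with memory $O(\varepsilon^{-1/2})$ as $\varepsilon\to0$. Proposition 3(ii) shows that this order can be necessary. Both lower bounds concern general shift-invariant sets; we do not claim them under Assumption 2.

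### B. Example II: Loss of stabilizability

Consider
$$
y_k=(1-p_{k-1})y_{k-1}+p_{k-1}u_{k-1},\qquad\mathscr P=[0,1]^{\mathbb N},\qquad\Pi=\mathrm{diag}(1,0).
$$
From rest, $y_1=0$ and each $y_k$ is a convex combination of zero and earlier inputs. Hence $\|y_{[1,h]}\|^2\le(h-1)\|u_{[1,h]}\|^2$. Equality holds for $u=p=(1,0,0,\dots)$. Therefore
$$
\mu_T=\frac1T,\qquad\mu_\infty=0.
$$
Every state is reachable in one step with $p_1=1$, so the rate in Theorem 2(ii) is attained. The example also shows that the rate $1/T^2$ can fail if the stabilizability and finite-gain hypotheses are both omitted.

### C. Example III: An integrator

The LTI system $y_k=y_{k-1}+\alpha u_k$, with $\alpha>0$, has infinite gain but is uniformly stabilizable. Take $n_{\rm p}=0$ and $\tau=1$. Up to a scalar factor, $\mathcal K_hw=\nabla y-\alpha u$, where $\nabla$ is the backward difference matrix. Thus $\beta_1/\sigma_T=\beta_2/\sigma_T\le1/\alpha$. For $\Pi=\mathrm{diag}(1,0)$, (14) gives
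$$
\mu_T-\mu_\infty\le\frac{\pi^2(4+\alpha)}{\alpha^2(T+1)^2}.
$$
The smallest singular value of the $T\times T$ matrix $\nabla$ is $2\sin\frac{\pi}{4T+2}$. Hence $\mu_\infty=0$ and $\mu_T\sim\pi^2/(4\alpha^2T^2)$. The bound has the correct order in $T$ and, for small $\alpha$, in $\alpha$. In particular, the term $\beta_1^2/\sigma_T^2$ in (11) cannot be removed.

## VII. Conclusions and future work

For noise-free, persistently exciting data with a known bound on the lag, the finite-horizon test of [1] certifies infinite-horizon dissipativity and yields a storage function, up to explicit margins. The margins decay quadratically for uniformly stabilizable systems, and the dissipativity margin is worst-case optimal for the information used. For unconstrained or rate-bounded scheduling, finite gain alone gives quadratic convergence of the finite-horizon quantities.

It remains open to extend the margin to noisy data, and to decide whether storage functions with shorter memory suffice when the scheduling is unconstrained.

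## Appendix: Proof of Lemma 1

Let $\chi=\chi_1$. Then $\sum_k\chi(k)^2=1$, and $\chi(k-1)+\chi(k+1)=2\cos\vartheta\,\chi(k)$ for $1\le k\le T$. Hence
$$
\sum_{k\in\mathbb Z}\big(\chi(k)-\chi(k-1)\big)^2=2-2\cos\vartheta\le\vartheta^2.
$$
The triangle inequality gives, for all $k,l$,
$$
\sum_{j\in\mathbb Z}\big(\chi_j(k)-\chi_j(l)\big)^2=2-2\sum_{j\in\mathbb Z}\chi_j(k)\chi_j(l)\le(k-l)^2\vartheta^2. \tag{18}
$$

For $k\in\mathbb I_j$,
$$
(C_1w)_{j,k}=\sum_{i=1}^{k-1}\big(\chi_j(k-i)-\chi_j(k)\big)K_{k,k-i}\,w_{k-i}.
$$
By (18), the contribution of a fixed $i$ has norm at most $i\vartheta\rho_i\|w\|$. Thus $\|C_1\|\le\beta_1\vartheta$. The same calculation for $K^\top$ shows that $C_1'=\hat K^\top J-JK^\top$ satisfies $\|C_1'\|\le\beta_1\vartheta$.

The $(k,l)$ block of $C_2$ is $\big(\sum_j\chi_j(k)\chi_j(l)-1\big)K_{k,l}$. By (18), its $i$th block subdiagonal has norm at most $i^2\vartheta^2\rho_i/2$. Thus $\|C_2\|\le\beta_2\vartheta^2/2$.

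Finally, $\Gamma=(I-\Lambda)\hat K\Lambda-\Lambda\hat K(I-\Lambda)$. Since $(I-\Lambda)J=0$,
$$
(I-\Lambda)\hat K\Lambda=(I-\Lambda)C_1J^\top,\qquad
\Lambda\hat K(I-\Lambda)=\big((I-\Lambda)C_1'J^\top\big)^\top .
$$
Both have norm at most $\beta_1\vartheta$. They act on orthogonal subspaces and have orthogonal ranges, so $\|\Gamma\|\le\beta_1\vartheta$. ∎
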